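# Lim's Theorem without Compact Values: A Characterization for Bounded Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $E$ be a nonempty bounded closed convex subset of a complete CAT(0) space. We prove that every nonexpansive multi-valued self-mapping of $E$ with nonempty closed values has a fixed point if and only if every nonempty closed set $M\subset E$ has an extreme point, meaning a point interior to no geodesic segment contained in $M$. The condition fails for some two-dimensional $E$, where we give an explicit fixed point free mapping. It holds when the ambient space is a finite product whose factors are proper spaces, spaces of curvature bounded below, $\mathbb R$-trees or finite-dimensional cube complexes. The existence proof uses a hybrid proximal point iteration whose objective function is repeatedly perturbed.

**Key Words:** Multi-valued nonexpansive mapping, CAT(0) space, extreme point, resolvent operator, proximal point algorithm.

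**Contents:** 1 Introduction; 2 Preliminaries; 3 Main Results; 4 Conclusion.

## 1. Introduction

Let $E$ be a nonempty bounded closed convex subset of a complete CAT(0) space $(X,d)$. Let $CB(E)$ be the family of its nonempty closed subsets, with the Pompeiu–Hausdorff distance $H$. A mapping $S:E\to CB(E)$ is nonexpansive if $H(Sx,Sy)\le d(x,y)$ for all $x,y\in E$. We ask when there is a point $x\in E$ with
$$x\in Sx. \tag{1.1}$$

Nadler [15] solved (1.1) for strict contractions, with no compactness assumption. For nonexpansive mappings, Markin [12] treated compact convex values in Hilbert spaces, and Lim [9] treated compact values in uniformly convex Banach spaces. Lim's theorem was carried over to geodesic spaces by Shimizu and Takahashi [18] and by Dhompongsa, Kaewkhao and Panyanak [5]. In $\mathbb R$-trees, closed convex values suffice [13]. See [21] for a survey of the linear theory.

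Compactness also appears in proximal point algorithms for hybrid pairs of single-valued and multi-valued mappings [20,6]. Garodia, Mahdi and Wasnik [6] prove asymptotic regularity for closed bounded values. Their Δ-convergence theorem, however, requires compact convex values, and they assume throughout that a solution exists.

The usual asymptotic center argument cannot remove compactness. In the unit ball of $\ell^2$, put $u_n=(e_0+e_n)/\sqrt2$ and let $Sx$ be the closure of $\{\langle x,u_n\rangle u_n:n\ge1\}$. Then $S$ is nonexpansive and every $u_n$ is a fixed point, but the weak limit $e_0/\sqrt2$ is not.

In this paper we determine exactly when compactness can be dropped. Theorem 3.1 states that (1.1) is solvable for every nonexpansive $S:E\to CB(E)$ if and only if every nonempty closed subset of $E$ has an extreme point in the sense of Definition 1. Thus the CAT(0) version of Lim's theorem is false for closed values in general (Theorem 3.5), but true in a large class of spaces (Theorem 3.6). To our knowledge, neither the characterization nor the counterexample has appeared before.

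The closest geometric work is that of Monod [14], who constructed a bounded complete CAT(0) space without extreme points. The space in Theorem 3.5 is a variant of his. The mapping on it adapts Besicovitch's strategy in the lion and man game [10]; a different link between that game and fixed points is studied in [11]. Our extreme point condition is modelled on the Huff–Morris characterization of the Radon–Nikodým property [7]. We also borrow two Banach space ideas: perturbing a function in order to enter a slice [16,19], and correcting an approximate martingale to an exact one [8]. The main new tool is a stability estimate for the hybrid system formed by $S$ and a resolvent (Lemma 3.4).

## 2. Preliminaries

We write $[p,q]$ for the geodesic segment from $p$ to $q$, and $(1-s)p\oplus sq$ for its point at distance $s\,d(p,q)$ from $p$. Balls $B(x,R)$ are closed and taken in $E$. We set $\operatorname{dist}(x,\emptyset)=\infty$. The following inequalities hold in every CAT(0) space [2,3]:
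$$d^2((1-s)p\oplus sq,z)\le(1-s)d^2(p,z)+s\,d^2(q,z)-s(1-s)d^2(p,q), \tag{2.1}$$
$$d((1-s)p\oplus sq,(1-s)p'\oplus sq')\le(1-s)d(p,p')+s\,d(q,q'), \tag{2.2}$$
$$d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\le2\,d(x,x')\,d(y,y'). \tag{2.3}$$
By (2.2), the distance to a nonempty convex set is a convex function.

We use two classical theorems.

- **Nadler [15].** If $T:E\to CB(E)$ satisfies $H(Tx,Ty)\le q\,d(x,y)$ with $q<1$, then $T$ has a fixed point.
- **Caristi [4].** Let $(Z,\rho)$ be a nonempty complete metric space and $\Phi:Z\to[0,\infty)$ be continuous. If $\Gamma:Z\to Z$ satisfies $\rho(z,\Gamma z)\le\Phi(z)-\Phi(\Gamma z)$ for all $z$, then $\Gamma$ has a fixed point.

**Definition 1** *A point of a set $M\subset X$ is an extreme point of $M$ if it is not an interior point of any nondegenerate geodesic segment contained in $M$.*

**Definition 2** *A dyadic tree in $E$ is a family $\{x_\sigma\}\subset E$, indexed by the finite words $\sigma$ in the letters $0,1$, such that*
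$$x_\sigma\in I_\sigma:=[x_{\sigma0},x_{\sigma1}]\quad\text{for all }\sigma.$$
*It is escaping if every point of $E$ has a neighbourhood that meets $I_\sigma$ for only finitely many $\sigma$.*

**Definition 3** *Let $k\in\mathbb R$ and let $W\subset E$ be any set. A function $f$ is $k$-convex on $W$ if*
$$f((1-s)p\oplus sq)\le(1-s)f(p)+sf(q)-ks(1-s)d^2(p,q)$$
*whenever $[p,q]\subset W$ and $s\in[0,1]$.*

Equivalently, $f(\gamma(u))-ku^2$ is convex along every unit speed segment $\gamma$ in $W$. So the property is local along segments, it is preserved by maxima, and the constants add under sums. By (2.1), $d^2(\cdot,z)$ is $1$-convex.

If $F$ is continuous, bounded below and $k$-convex on a nonempty closed convex set, with $k>0$, then it has a unique minimizer $x$ there. Moreover $F(z)\ge F(x)+k\,d^2(x,z)$ on that set [2].

**Lemma 2.1** *Let $R>0$, $k\ge0$ and $y_0\in E$. Let $f,g:E\to\mathbb R$ be $(R/2)$-Lipschitz on $E$ and $k$-convex on $B(y_0,2R)$. For $y\in B(y_0,R)$, the function $f+\frac12d^2(\cdot,y)$ has a unique minimizer $J_fy$ on $E$. If $y,y'\in B(y_0,R)$, $x=J_fy$ and $x'=J_gy'$, then*
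$$(1+2k)\,d^2(x,x')\le d(x,x')\,d(y,y')+(f-g)(x')-(f-g)(x). \tag{2.4}$$

**Proof.** At points outside $B(y,R)$, the function $F=f+\frac12d^2(\cdot,y)$ exceeds $F(y)$. It therefore suffices to minimize over $B(y_0,2R)$, where $F$ is $(k+\frac12)$-convex. This gives $x$ and the inequality $F(x')\ge F(x)+(k+\frac12)d^2(x,x')$. Add the corresponding inequality for $g$ and $y'$, and apply (2.3). ∎

For $A\subset U\subset E$, let $\operatorname{co}_UA$ be the smallest set $C\supset A$ with the following property: if $p,q\in C$ and $[p,q]\subset U$, then $[p,q]\subset C$.

**Lemma 2.2** *Let $A\subset U\subset E$, $W\subset E$ and $\delta>0$. Suppose that $B(w,2\delta)\subset U$ for all $w\in W$, and that $\operatorname{dist}(x,\operatorname{co}_UA)\ge\delta$. Then there is a $1$-Lipschitz function $\psi:E\to[0,\delta/2]$ which vanishes on $A$, satisfies $\psi(x)=\delta/2$, and is $(-\frac1{2\delta})$-convex on $W$.*

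**Proof.** Let $\chi(u)=u-u^2/(2\delta)$ on $[0,\delta]$ and $\chi=\delta/2$ on $[\delta,\infty]$. Put $C=\operatorname{co}_UA$ and $\psi=\chi(\operatorname{dist}(\cdot,C))$. Only the last assertion needs proof, and it is enough to check it on $B(w,\delta)$ for $w\in W$.

The set $C'=C\cap B(w,2\delta)$ is convex, and $\psi=\chi(\operatorname{dist}(\cdot,C'))$ on $B(w,\delta)$. If $C'$ is empty, then $\psi$ is constant there. Otherwise $\operatorname{dist}(\cdot,C')$ is convex and $1$-Lipschitz. The assertion follows because $\chi$ is nondecreasing and $\chi(u)+u^2/(2\delta)$ is convex. ∎

**Lemma 2.3** *Suppose that $E$ contains no escaping tree. Let $P_0\ne\emptyset,P_1,P_2,\dots$ be sets, regarded as disjoint. To each $\alpha\in P_n$ assign a closed set $U_\alpha\subset E$, a point $a_\alpha\in U_\alpha$ and a set $N(\alpha)\subset P_{n+1}$. Assume that $U_\beta\subset U_\alpha$ for $\beta\in N(\alpha)$, and that*
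$$\operatorname{dist}\big(a_\alpha,\ \operatorname{co}_{U_\alpha}\{a_\beta:\beta\in N(\alpha)\}\big)<2^{-n}. \tag{2.5}$$
*Then there are $\alpha_0\in P_0$ and $\alpha_{n+1}\in N(\alpha_n)$, $n\ge0$, with $\bigcap_nU_{\alpha_n}\ne\emptyset$.*

**Proof.** By (2.5), each $\alpha\in P_n$ has a finite binary tree, labelled by points of $E$, with these properties:

- the label of the root is within $2^{-n}$ of $a_\alpha$;
- the leaves are labelled by points $a_\beta$ with $\beta\in N(\alpha)$;
- the label of each inner vertex lies on the segment joining the labels of its two children, and this segment lies in $U_\alpha$.

Using a degenerate segment if necessary, we may assume that the root is an inner vertex.

Start with the tree of some $\alpha_0\in P_0$. At each leaf $a_\beta$ attach a copy of the tree of $\beta$, keeping the label $a_\beta$ at its root, and continue indefinitely. This gives a label $z_\sigma$ for every word $\sigma$. Each $\sigma$ is an inner vertex of exactly one copy, belonging to some $\alpha(\sigma)\in P_{n(\sigma)}$. We have $[z_{\sigma0},z_{\sigma1}]\subset U_{\alpha(\sigma)}$, and $n(\sigma)\to\infty$ uniformly as the length $|\sigma|\to\infty$.

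There are $s_\sigma\in[0,1]$ such that the error
$$d\big(z_\sigma,(1-s_\sigma)z_{\sigma0}\oplus s_\sigma z_{\sigma1}\big)$$
vanishes except at roots of copies, where it is less than $2^{-n(\sigma)}$. Along any branch starting at $\sigma$, these errors add up to at most $2^{1-n(\sigma)}$.

Fix $\ell$. Put $x^\ell_\sigma=z_\sigma$ for $|\sigma|=\ell$, and define
$$x^\ell_\sigma=(1-s_\sigma)x^\ell_{\sigma0}\oplus s_\sigma x^\ell_{\sigma1}\qquad(|\sigma|<\ell).$$
Backward induction with (2.2) gives $d(x^\ell_\sigma,z_\sigma)\le2^{1-n(\sigma)}$. For $\ell'>\ell\ge|\sigma|$ it also gives
$$d(x^{\ell'}_\sigma,x^\ell_\sigma)\le\max_{|\tau|=\ell}2^{1-n(\tau)}.$$
Hence the limits $x_\sigma=\lim_\ell x^\ell_\sigma$ exist and form a dyadic tree. By (2.2), each $I_\sigma$ lies within distance $2^{1-n(\sigma)}$ of $U_{\alpha(\sigma)}$.

This tree is not escaping, so there is $z\in E$ all of whose neighbourhoods meet infinitely many $I_\sigma$. Call $\tau$ *good* if this remains true when $\sigma$ is restricted to extensions of $\tau$. The empty word is good, and every good word has a good child. So there is an infinite branch of good words.

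If $\sigma$ extends $\tau$, then $U_{\alpha(\sigma)}\subset U_{\alpha(\tau)}$. Since these sets are closed, $z\in U_{\alpha(\tau)}$ for every good $\tau$. The copies traversed by the branch give the required sequence. ∎

## 3. Main Results

**Theorem 3.1** *Let $E$ be a nonempty bounded closed convex subset of a complete CAT(0) space. The following statements are equivalent:*

*(i) every nonexpansive mapping $S:E\to CB(E)$ has a fixed point;*

*(ii) every nonempty closed subset of $E$ has an extreme point;*

*(iii) $E$ contains no escaping tree.*

Until the end of the proof we rescale so that $\operatorname{diam}E\le1$.

We first establish three lemmas about a nonexpansive mapping $S:E\to CB(E)$. Its graph is closed, and $r(x)=\operatorname{dist}(x,Sx)$ is $2$-Lipschitz. For $0<\varepsilon\le1$, let $\mathcal F(\varepsilon)$ be the convex set of functions $\phi:E\to\mathbb R$ that are $5$-Lipschitz on $E$ and $1$-convex on $\{r\le\varepsilon\}$.

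For $\lambda\ge0$, call $(x,y)$ a *$(\phi,\lambda)$-pair* if
$$y\in Sx\qquad\text{and}\qquad x\text{ minimizes }\lambda\phi+\tfrac12d^2(\cdot,y)\text{ on }E.$$
If $\phi$ is $5$-Lipschitz, comparison with the value at $y$ gives
$$\max\{r(x),r(y)\}\le d(x,y)\le10\lambda. \tag{3.1}$$

**Lemma 3.2** *Let $\phi,\phi'\in\mathcal F(\varepsilon)$, $0<\mu\le\lambda\le\varepsilon/100$ and $\theta\ge0$. Let $(x,y)$ be a $(\phi,\lambda)$-pair. Suppose that $\phi'-\phi$ is $h$-Lipschitz and that*
$$b:=\frac{2(\lambda h+\sqrt{\lambda\theta})}{\mu}\le\frac{\varepsilon}{10}.$$
*Then there are $\nu\in[\mu,\lambda]$ and a $(\phi',\nu)$-pair $(x',y')$ such that $d(x,x')\le b$, $d(y,y')\le b$, and*
$$\nu=\mu\quad\text{or}\quad\phi'(x')\ge\phi'(x)+\theta.$$

**Proof.** Put $R=\varepsilon/10$. By (3.1), $r\le\varepsilon$ on $B(y,2R)$. Define
$$\Theta(u)=\max\{\mu u,\lambda u\},\qquad c=\phi'(x)+\theta,\qquad f=\Theta(\phi-\phi(x)),\qquad g=\Theta(\phi'-c).$$
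Both $f$ and $g$ are $5\lambda$-Lipschitz, with $5\lambda\le R/2$, and both are $\mu$-convex on $B(y,2R)$. So Lemma 2.1 applies with $y_0=y$. Since $f\ge\lambda(\phi-\phi(x))$ with equality at $x$, we have $x=J_fy$.

Let $e=d(x,J_gy)$. We have $(f-g)(x)=\mu\theta\ge0$ and $(f-g)(z)\le\lambda(h\,d(x,z)+\theta)$ for all $z$. Thus (2.4) gives $e^2\le\lambda he+\lambda\theta$, and hence $2e/\mu\le b$.

Starting from $(x_0,y_0)=(x,y)$, run the iteration
$$x_{j+1}=J_gy_j,\qquad y_{j+1}\in Sx_{j+1},\qquad d(y_j,y_{j+1})\le(1+\mu)\,d(x_j,x_{j+1}).$$
The choice of $y_{j+1}$ is possible because $S$ is nonexpansive. As long as the $y_j$ remain in $B(y,R)$, inequality (2.4) gives
$$d(x_{j+1},x_{j+2})\le\frac{1+\mu}{1+2\mu}\,d(x_j,x_{j+1}).$$
The lengths of both sequences are then at most
$$\frac{(1+\mu)(1+2\mu)\,e}{\mu}\le\frac{2e}\mu\le b\le R.$$
By induction, the iteration is defined for all $j$. It converges to $(x',y')$ with $x'=J_gy'$ and $y'\in Sx'$, and the distance estimates hold.

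For $\nu\in[\mu,\lambda]$, put $z_\nu=J_{\nu\phi'}y'$. This point depends continuously on $\nu$ by (2.4). So we can choose $\nu$ in one of three ways:

- $\nu=\mu$ and $\phi'(z_\nu)\le c$;
- $\nu=\lambda$ and $\phi'(z_\nu)\ge c$;
- $\phi'(z_\nu)=c$.

In each case $g\ge\nu(\phi'-c)$, with equality at $z_\nu$. Therefore $z_\nu=J_gy'=x'$, which proves the lemma. ∎

**Lemma 3.3** *Let $\phi\in\mathcal F(\varepsilon)$. The quantity*
$$v_\mu(\phi)=\sup\{\phi(x):(x,y)\text{ is a }(\phi,\lambda)\text{-pair for some }0<\lambda\le\mu\},$$
*where $\sup\emptyset=-\infty$, is the same for all $\mu\in(0,\varepsilon/100]$. We denote it by $v(\phi)$.*

**Proof.** Let $0<\mu<\lambda_0=\varepsilon/100$ and $v=v_{\lambda_0}(\phi)$. Clearly $v_\mu(\phi)\le v$, so we may assume that $v$ is finite. For small $\theta>0$, choose a $(\phi,\lambda)$-pair $(x,y)$ with $0<\lambda\le\lambda_0$ and $\phi(x)>v-\theta$.

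If $\lambda\le\mu$, then $v_\mu(\phi)>v-\theta$. Otherwise apply Lemma 3.2 with $\phi'=\phi$ and $h=0$. The alternative $\phi(x')\ge\phi(x)+\theta>v$ is impossible, so $\nu=\mu$. In both cases
$$v_\mu(\phi)\ge v-\theta-10\sqrt{\lambda_0\theta}/\mu.$$
Let $\theta\to0$. ∎

The next estimate is the key one. Its error is quadratic in the perturbation and does not depend on the proximal parameter.

**Lemma 3.4** *Suppose that $S$ has no fixed point. Let $\phi,\phi'\in\mathcal F(\varepsilon)$, and let $\phi'-\phi$ be $t$-Lipschitz, $t>0$. If $(x_0,y_0)$ is a $(\phi,\lambda_0)$-pair with $0<\lambda_0\le\varepsilon/100$, then*
$$v(\phi')\ge\phi'(x_0)-4t^2.$$

**Proof.** Put $\psi=\phi'-\phi$ and $\phi_s=\phi+s\psi\in\mathcal F(\varepsilon)$ for $s\in[0,1]$. Let $Z$ be the set of triples $(s,x,y)$ such that $(x,y)$ is a $(\phi_s,\nu)$-pair for some $\nu\in[0,\varepsilon/100]$ and
$$d(x,x_0)\le4ts,\qquad\phi_s(x)\ge\phi_s(x_0)-4t^2s. \tag{3.2}$$
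This set contains $(0,x_0,y_0)$. It is closed in $[0,1]\times E\times E$, because $\nu$ ranges over a compact interval. Hence it is complete for the metric
$$\rho=\max\{4t|s-s'|,\ d(x,x'),\ d(y,y')\}.$$
The value $\nu=0$ never occurs, since it would give $x=y\in Sx$.

Let $(s,x,y)\in Z$ with $s<1$. Let $\lambda>0$ be the least parameter for which $(x,y)$ is a $(\phi_s,\lambda)$-pair. For $s'>s$ close to $s$, apply Lemma 3.2 to $\phi_s$ and $\phi_{s'}$ with $\mu=\lambda/2$, $\theta=0$ and $h=t(s'-s)$. We obtain a $(\phi_{s'},\nu)$-pair $(x',y')$ with
$$d(x,x')\le4t(s'-s),\qquad d(y,y')\le4t(s'-s).$$

If $\nu=\lambda/2$ along a sequence $s'\downarrow s$, then in the limit $(x,y)$ would be a $(\phi_s,\lambda/2)$-pair. This contradicts the choice of $\lambda$. So for some $s'$ the other alternative holds. Using (3.2) and $\psi(x)\ge\psi(x_0)-4t^2$, we get
$$\phi_{s'}(x')\ge\phi_{s'}(x)=\phi_s(x)+(s'-s)\psi(x)\ge\phi_{s'}(x_0)-4t^2s'.$$
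Thus $(s',x',y')\in Z$, and its $\rho$-distance from $(s,x,y)$ equals $4t(s'-s)>0$.

If no element of $Z$ had $s=1$, these choices would contradict Caristi's theorem with $\Phi=4t(1-s)$. So $Z$ contains some $(1,x,y)$, and (3.2) gives $v(\phi')\ge\phi'(x)\ge\phi'(x_0)-4t^2$. ∎

**Proof of Theorem 3.1.**

*Step 1: (ii) implies (iii).* Suppose that $\{x_\sigma\}$ is escaping. Then $M=\bigcup_\sigma I_\sigma$ is closed. An extreme point $z$ of $M$ is an endpoint of every $I_\sigma$ that contains it, so $z=x_\tau$ for some $\tau$. Since $x_\tau\in I_\tau$, it follows that $z=x_{\tau i}$ for some $i$, and so on. Then $z$ lies in infinitely many $I_\sigma$, which is impossible. Hence $M$ has no extreme point.

*Step 2: (i) implies (iii).* Suppose that $\{x_\sigma\}$ is escaping. Then $E$ is not a single point, so we can choose $w\in E$ with $\rho_0=d(w,x_\emptyset)>0$. Put $\rho_{n+1}=\rho_n^2/2$. Let $e_\emptyset=\{x_\emptyset\}$ and $e_{\sigma i}=[x_\sigma,x_{\sigma i}]\subset I_\sigma$. Define
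$$Sx=\bigcup_\tau\big\{y\in e_\tau:\ d(y,x_\tau)+\rho_{|\tau|}\le d(x,x_\tau)\big\}. \tag{3.3}$$
This is a locally finite union of segments, hence closed. Clearly $x\notin Sx$ for every $x$, and $x_\emptyset\in Sw$.

Say that $(x,y)$ has *type $\tau$* if $y$ belongs to the set indexed by $\tau$ in (3.3). We use two facts.

(a) Suppose that $(x,y)$ has type $\tau$. If $y'\in[y,x_\tau]$ and $d(x,x')=d(y,y')$, then $(x',y')$ has type $\tau$. This is the triangle inequality.

(b) If $(x,x_\tau)$ has type $\tau$, then it also has type $\tau0$ or $\tau1$. To see this, write $x_\tau=(1-s)x_{\tau0}\oplus sx_{\tau1}$. By (2.1), the mean, with weights $1-s$ and $s$, of the two numbers
$$d^2(x,x_{\tau i})-d^2(x_\tau,x_{\tau i}),\qquad i=0,1,$$
is at least $d^2(x,x_\tau)\ge\rho_{|\tau|}^2$. Since $\operatorname{diam}E\le1$, one of the two indices satisfies $d(x,x_{\tau i})-d(x_\tau,x_{\tau i})\ge\rho_{|\tau|}^2/2$.

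Now let $(x,y)$ have type $\tau$, and let $x'\in E$. Move the first point along $[x,x']$ and the second towards $x_\tau$, both at unit speed. Whenever the second point reaches the vertex it is aiming at, use (b) to select a child as its next target. By (a), the second point always belongs to the image of the first.

Only finitely many vertices are reached before the first point arrives at $x'$. Otherwise the vertices of an infinite branch would form a sequence of finite length and would converge, which is impossible in an escaping tree. We therefore obtain $y'\in Sx'$ with $d(y,y')\le d(x,x')$. Consequently all values of $S$ are nonempty and $S$ is nonexpansive, so (i) fails.

*Constants for Steps 3 and 4.* Put
$$\varepsilon_n=2^{-n},\qquad\delta_n=\varepsilon_n/4,\qquad t_n=\delta_n^2/8,$$
$$L_n=4+\sum_{j<n}t_j<5,\qquad k_n=2-\sum_{j<n}\frac{t_j}{2\delta_j}>1.$$
Fix $o\in E$. The function $\phi_*=2d^2(o,\cdot)$ is $L_0$-Lipschitz and $k_0$-convex on $E$.

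*Step 3: (iii) implies (i).* Suppose that $S$ is nonexpansive and has no fixed point. Let $W_n=\{r\le\varepsilon_n\}$ and $U_n=\{r\le2\varepsilon_n\}$. Then $B(w,2\delta_n)\subset U_n$ for $w\in W_n$. Let $P_n$ consist of all $(\phi,x)$ such that:

- $\phi$ is $L_n$-Lipschitz on $E$ and $k_n$-convex on $W_n$;
- $(x,y)$ is a $(\phi,\lambda)$-pair for some $y$ and some $0<\lambda\le\varepsilon_n/100$;
- $\phi(x)\ge v(\phi)-t_n^2$.

For $\lambda>0$, Lemma 2.1 with large $R$ shows that $J_{\lambda\phi_*}$ is a strict contraction of $E$. Nadler's theorem, applied to $S\circ J_{\lambda\phi_*}$, gives a $(\phi_*,\lambda)$-pair. Hence $v(\phi_*)$ is finite and $P_0\ne\emptyset$.

For $\alpha=(\phi,x)\in P_n$, put $a_\alpha=x$, $U_\alpha=U_n$ and $N(\alpha)=P_{n+1}$. By (3.1), $a_\alpha\in U_\alpha$. We claim that the distance in (2.5) is less than $\delta_n$.

If not, Lemma 2.2 provides $\psi$ for $A=\{a_\beta:\beta\in P_{n+1}\}$, $U=U_n$, $W=W_n$ and $\delta=\delta_n$. The function $\phi'=\phi+t_n\psi$ is $L_{n+1}$-Lipschitz and $k_{n+1}$-convex on $W_n$. In particular $\phi,\phi'\in\mathcal F(\varepsilon_n)$, and Lemma 3.4 gives
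$$v(\phi')\ge\phi(x)+\tfrac12t_n\delta_n-4t_n^2\ge v(\phi)+\tfrac12t_n\delta_n-5t_n^2. \tag{3.4}$$

So $v(\phi')$ is finite. By Lemma 3.3, there is $x'$ with $(\phi',x')\in P_{n+1}$. Then $\psi(x')=0$. Lemma 3.4, with $\phi$ and $\phi'$ interchanged, gives
$$v(\phi)\ge\phi(x')-4t_n^2=\phi'(x')-4t_n^2\ge v(\phi')-5t_n^2. \tag{3.5}$$
Together, (3.4) and (3.5) yield $\delta_n\le20t_n=\frac52\delta_n^2$. This is false, since $\delta_n\le1/4$, and the claim follows.

Lemma 2.3 now gives a point $z\in\bigcap_nU_n$. Then $r(z)=0$, so $z\in Sz$, a contradiction.

*Step 4: (iii) implies (ii).* Let $M\subset E$ be nonempty and closed. For Lipschitz $\phi$, put
$$m(\phi)=\sup_M\phi,\qquad W_n(\phi)=\{z\in M:\phi(z)\ge m(\phi)-\varepsilon_n\}.$$
Since $\varepsilon_{n+1}+t_n\delta_n/2\le\varepsilon_n$, we have
$$0\le\phi'-\phi\le t_n\delta_n/2\quad\Longrightarrow\quad W_{n+1}(\phi')\subset W_n(\phi). \tag{3.6}$$

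This time, let $P_n$ consist of all $(\phi,x)$ such that:

- $\phi$ is $L_n$-Lipschitz on $E$ and $k_n$-convex on $W_n(\phi)$;
- $x\in M$ and $\phi(x)\ge m(\phi)-t_n^2$.

The function $\phi_*$ shows that $P_0\ne\emptyset$. For $\alpha=(\phi,x)\in P_n$, put $a_\alpha=x$ and
$$U_\alpha=\{z\in E:\operatorname{dist}(z,W_n(\phi))\le2\delta_n\},$$
$$N(\alpha)=\{(\phi',x')\in P_{n+1}:0\le\phi'-\phi\le t_n\delta_n/2\}.$$
The inclusions required by Lemma 2.3 follow from (3.6).

Suppose that the distance in (2.5) is at least $\delta_n$. Take $\psi$ from Lemma 2.2 with $W=W_n(\phi)$, and put $\phi'=\phi+t_n\psi$. Choose $x'\in M$ with $\phi'(x')\ge m(\phi')-t_{n+1}^2$. By (3.6), $(\phi',x')\in N(\alpha)$, so $\psi(x')=0$. Then
$$m(\phi)\ge\phi'(x')\ge\phi'(x)-t_n^2\ge m(\phi)+\tfrac12t_n\delta_n-2t_n^2>m(\phi),$$
which is absurd. Thus Lemma 2.3 applies and gives $\alpha_n=(\phi_n,x_n)$ and $z\in\bigcap_nU_{\alpha_n}$.

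The closed sets $W_n(\phi_n)$ decrease and $\delta_n\to0$, so $z$ belongs to all of them. For $j>n$ we have $0\le\phi_j-\phi_n\le\delta_n^3$. Therefore
$$\phi_n(z)\ge\phi_j(z)-\delta_n^3\ge m(\phi_n)-\varepsilon_j-\delta_n^3.$$
Letting $j\to\infty$ gives
$$\phi_n(z)\ge m(\phi_n)-\delta_n^3. \tag{3.7}$$

Suppose that $z$ is not an extreme point of $M$. For large $n$, it is the midpoint of a segment in $M$ of length $\delta_n$. On this segment,
$$\phi_n\ge m(\phi_n)-\delta_n^3-\tfrac52\delta_n\ge m(\phi_n)-\varepsilon_n.$$
So the segment lies in $W_n(\phi_n)$, where $\phi_n$ is $1$-convex. Hence $\phi_n(z)\le m(\phi_n)-\delta_n^2/4$. This contradicts (3.7) once $\delta_n<1/4$. Thus $z$ is an extreme point of $M$. ∎

We next show that the equivalent conditions can fail, already in dimension two.

**Theorem 3.5** *There is a closed ball $E$ in the Euclidean cone over a locally finite metric tree which admits a nonexpansive mapping $S:E\to CB(E)$ without fixed points. Each value of $S$ is a locally finite union of geodesic segments. There is also a bounded complete CAT(−1) space which admits such a mapping.*

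**Proof.** Let $Y$ be the metric tree whose vertices are the words $\sigma$, with the edge from $\sigma$ to $\sigma i$ of length $1/(|\sigma|+1)$. The harmonic series diverges, so $Y$ is proper and hence complete. Its Euclidean cone is therefore a complete CAT(0) space [3, I.5.9 and II.3.14]. Put
$$R_n=\prod_{j=1}^n\sec(1/j),\qquad R_\infty=\lim_nR_n<\infty.$$
Let $E$ be the ball of radius $R_\infty$ about the apex. Let $x_\sigma$ be the point at radius $R_{|\sigma|}$ in the direction $\sigma$.

If $|\sigma|=n$, the cone over the arc from $\sigma0$ to $\sigma1$ is a convex flat sector of angle $2/(n+1)<\pi$. Since $R_{n+1}\cos\frac1{n+1}=R_n$, the point $x_\sigma$ is the midpoint of $I_\sigma$.

Every point of $I_\sigma$ has radius at least $1$, and its direction is at distance at least $\sum_{j\le n}1/j$ from the root of $Y$. So for each $z\in E$ we have $\operatorname{dist}(z,I_\sigma)\ge1$ for all sufficiently long $\sigma$. The tree is escaping, and after rescaling (3.3) gives the required mapping.

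For the last assertion, Monod [14] constructed a bounded complete CAT(−1) space without extreme points. By Theorem 3.1 it contains an escaping tree, and (3.3) applies again. ∎

In the other direction, the conditions hold in the standard examples.

**Theorem 3.6** *Let $X$ be a finite $\ell^2$-product of complete CAT(0) spaces, each of which is*

*(a) proper, or*

*(b) an $\mathbb R$-tree, or*

*(c) of curvature bounded below in the sense of Alexandrov, or*

*(d) a finite-dimensional cube complex, not necessarily locally finite.*

*Then, for every nonempty bounded closed convex $E\subset X$, every nonexpansive mapping $S:E\to CB(E)$ has a fixed point.*

Case (c) includes Hilbert spaces and the Hilbert ball.

**Proof.** Let $x_\sigma=(1-s_\sigma)x_{\sigma0}\oplus s_\sigma x_{\sigma1}$ be a bounded dyadic tree. Choose a random branch by passing from $\sigma$ to $\sigma1$ with probability $s_\sigma$, and to $\sigma0$ otherwise. Let $\xi_n$ be its $n$-th point.

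We show that $\{\xi_n\}$ is Cauchy in probability. A subsequence then converges almost surely, so the tree is not escaping and Theorem 3.1 applies. The projections of the tree to the factors are dyadic trees with the same weights, so we may assume that there is only one factor.

For each $z$, the sequence $d(z,\xi_n)$ is a bounded submartingale and converges almost surely. Put $V_n=\mathbb E\,d^2(\xi_n,\xi_{n+1})$. Fixing a point $o$, inequality (2.1) gives
$$V_n\le\mathbb E\,d^2(o,\xi_{n+1})-\mathbb E\,d^2(o,\xi_n).$$
Hence $\sum_nV_n<\infty$, and $d(\xi_n,\xi_{n+1})\to0$ almost surely.

In case (a), almost surely $d(z,\xi_n)$ converges for all $z$ in a countable dense set, and hence for all $z$. Taking for $z$ a cluster point of $\{\xi_n\}$ shows that $\xi_n$ converges.

In case (b), the segment $[\xi_n,\xi_l]$ lies in the polygonal path through $\xi_n,\dots,\xi_l$. Therefore, almost surely,
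$$d(\xi_n,\xi_l)=d(o,\xi_n)+d(o,\xi_l)-2\operatorname{dist}(o,[\xi_n,\xi_l])\to0.$$

In cases (c) and (d), we work in a ball containing the tree. It suffices to find a constant $K$, a nondecreasing function $\omega\ge0$ that is positive on $(0,\infty)$, and functions $g_z$ such that
$$g_z(z)=0,\qquad g_z(x)\ge\omega(d(x,z)),\qquad -g_z\text{ is }(-K)\text{-convex}.$$
Indeed, conditioning on the first $n$ steps and taking $z=\xi_n$ gives, for $l>n$,
$$\mathbb E\,\omega(d(\xi_n,\xi_l))\le K\sum_{j\ge n}V_j\to0.$$

If the curvature is at least $-a^2$ with $a>0$, take $g_z=\cosh(a\,d(z,\cdot))-1$. The comparison inequality $g_z''\le a^2(g_z+1)$ along unit speed geodesics [1] gives the required $K$.

In a cube complex of dimension $N$, the carrier of each hyperplane $h$ is convex and splits as $h\times[0,1]$; see [17]. Let $u_h$ be the $[0,1]$-coordinate, extended by the constants $0$ and $1$ on the two sides. Put
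$$g_z(x)=\sum_h\big(\cos\pi u_h(x)-\cos\pi u_h(z)\big)^2.$$
Along a unit speed segment only finitely many $u_h$ vary. Each is monotone and is affine while the segment is in the carrier, and $\sum_h\dot u_h^2=1$ almost everywhere. Since $\cos\pi u$ has zero derivative at $0$ and $1$, the function $g_z$ is $C^1$ and piecewise $C^2$ along the segment, with $g_z''\le6\pi^2$.

Moreover, $d(x,z)\le\sum_h|u_h(x)-u_h(z)|$, and each point has at most $N$ coordinates outside $\{0,1\}$. So some coordinate of $x$ differs from that of $z$ by at least $\min\{1,d(x,z)/(2N)\}$. Since $|\cos\pi u-\cos\pi u'|\ge2|u-u'|^2$ on $[0,1]$, we may take $\omega(t)=4\min\{1,t/(2N)\}^4$. ∎

Finally, we obtain an existence result for the hybrid problem of the type considered in [6,20]. Commuting hybrid pairs with compact convex values were treated in [5]. We write $F(\cdot)$ for the set of fixed points.

**Corollary 3.7** *Let $E$ satisfy the conditions of Theorem 3.1. Let $G_1,\dots,G_m:E\to E$ be nonexpansive. Let $f:E\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, with resolvent $G_0=J_f$. Suppose that*
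$$K=F(G_1)\cap\dots\cap F(G_m)\cap\arg\min_Ef\ne\emptyset.$$
*Let $S:E\to CB(E)$ be nonexpansive with convex values, and suppose that $G_i(Sx)\subset S(G_ix)$ for all $x\in E$ and $i=0,\dots,m$. Then $K\cap F(S)\ne\emptyset$.*

**Proof.** The resolvent is nonexpansive and its fixed points are the minimizers of $f$ [2]. Hence $K=\bigcap_{i=0}^mF(G_i)$ is closed and convex, and it inherits condition (ii).

Let $x,p\in K$, and let $q$ be the unique point of $Sx$ nearest to $p$. Then $G_iq\in Sx$ and $d(G_iq,p)\le d(q,p)$, so $G_iq=q$ for every $i$. Thus $q\in K$.

It follows that $Sx\cap K$ is nonempty and that $\operatorname{dist}(p,Sx\cap K)=\operatorname{dist}(p,Sx)$ for $p\in K$. So $x\mapsto Sx\cap K$ is a nonexpansive mapping from $K$ to $CB(K)$. Apply Theorem 3.1 to $K$. ∎

## 4. Conclusion

For bounded closed convex subsets of complete CAT(0) spaces, Lim's theorem holds for all closed-valued nonexpansive mappings exactly when every nonempty closed subset has an extreme point. The only obstruction is an escaping tree, and any such tree produces the explicit fixed point free mapping (3.3).

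Two questions are not settled here. The construction (3.3) does not provide convex values, and we do not know whether a nonexpansive mapping with closed convex values can be fixed point free on a bounded Hadamard space. Also, our proof establishes existence only; it does not give a convergent algorithm for closed-valued mappings.

## References

1. Alexander, S., Kapovitch, V. and Petrunin, A., *Alexandrov Geometry: Foundations*, Amer. Math. Soc., Providence, (2024).
2. Bačák, M., *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, (2014).
3. Bridson, M. and Haefliger, A., *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, (1999).
4. Caristi, J., *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc. 215, 241–251, (1976).
5. Dhompongsa, S., Kaewkhao, A. and Panyanak, B., *Lim's theorems for multivalued mappings in CAT(0) spaces*, J. Math. Anal. Appl. 312, 478–487, (2005).
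6. Garodia, C., Mahdi, T. S. and Wasnik, N., *A modified proximal point algorithm for a hybrid pair of mappings in geodesic space*, Bol. Soc. Paran. Mat. 44(2), 1–14, (2026).
7. Huff, R. E. and Morris, P. D., *Geometric characterizations of the Radon–Nikodym property in Banach spaces*, Studia Math. 56, 157–164, (1976).
8. Kunen, K. and Rosenthal, H., *Martingale proofs of some geometrical results in Banach space theory*, Pacific J. Math. 100, 153–175, (1982).
9. Lim, T.-C., *A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space*, Bull. Amer. Math. Soc. 80, 1123–1126, (1974).
10. Littlewood, J. E., *A Mathematician's Miscellany*, Methuen, London, (1953).
11. López-Acedo, G., Nicolae, A. and Piątek, B., *"Lion-Man" and the fixed point property*, arXiv:1712.04005, (2017).
12. Markin, J. T., *A fixed point theorem for set valued mappings*, Bull. Amer. Math. Soc. 74, 639–640, (1968).
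13. Markin, J. T., *Fixed points, selections and best approximation for multivalued mappings in R-trees*, Nonlinear Anal. 67, 2712–2716, (2007).
14. Monod, N., *Extreme points in non-positive curvature*, Studia Math. 234, 265–270, (2016); arXiv:1602.06752.
15. Nadler, S. B., *Multi-valued contraction mappings*, Pacific J. Math. 30, 475–488, (1969).
16. Phelps, R. R., *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Math. 1364, Springer, Berlin, (1993).
17. Sageev, M., *Ends of group pairs and non-positively curved cube complexes*, Proc. London Math. Soc. 71, 585–617, (1995).
18. Shimizu, T. and Takahashi, W., *Fixed points of multivalued mappings in certain convex metric spaces*, Topol. Methods Nonlinear Anal. 8, 197–203, (1996).
19. Stegall, C., *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. 236, 171–176, (1978).
20. Suantai, S. and Phuengrattana, W., *Proximal point algorithms for a hybrid pair of nonexpansive single-valued and multi-valued mappings in geodesic spaces*, Mediterr. J. Math. 14, Art. 62, (2017).
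21. Xu, H.-K., *Metric fixed point theory for multivalued mappings*, Dissertationes Math. 389, 1–39, (2000).
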